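# The Exact Cost of Learning the Value Function in Debiased Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust off-policy evaluation uses one log for two jobs: fitting a value function and scoring the evaluation policy. We ask how small the mean squared error can be made by any use of the log, when the behavior policy is known and the only guarantee on the value learner is a bound on its error at each training size. We give the exact answer for every sample size and horizon. The minimax risk is the oracle doubly robust variance plus one term for each time step. That term is the reciprocal of the smallest area under an absolutely monotone majorant of the learner's precision curve. An unbiased estimator attains this risk, and the matching lower bound covers all estimators. When precision is nondecreasing and concave in the training size, as for squared-error rates $n^{-\alpha}$ with $\alpha\le1$, two-fold cross-fitting averaged over splits is minimax up to a factor $N/(N-1)$. For general $\alpha$, using $\lceil\alpha\rceil+1$ folds is asymptotically optimal.

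## 1 Introduction

Logs from bandit and reinforcement learning (RL) systems let an analyst estimate the value of a policy that has never been deployed. The doubly robust (DR) estimator [12, 22] does so by correcting importance-weighted rewards with a fitted value function. Usually that function has to be learned from the same log.

This creates a conflict. A larger training set gives a better value function. It also leaves fewer fresh trajectories to score, or makes the scores more dependent if trajectories are reused.

Narita, Yasui and Yata [20] compare three responses: using the full data twice, splitting it in half, and cross-fitting as in Double/Debiased Machine Learning (DML) [6]. For convergent learners, they observe that cross-fitting roughly halves the variance of the half-data estimator. They use two folds and report that three or four make little difference. They also point out that, with a known behavior policy, $\sqrt N$-consistency does not require the learner to converge.

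Their comparison raises a question. Given how the learner's error depends on its training size, what is the best possible use of $N$ trajectories? First-order efficiency theory does not say, since it treats the learner's error as negligible. With many state variables, that error can be as large as the oracle variance.

**Method.** At each time step we average held-out corrections over training sets of several sizes. The weights on the sizes solve a linear program. The estimator is unbiased, and we bound its variance without any stability, convergence or complexity condition on the learner.

**Optimality.** The bound is exactly minimax for every $N$ and every horizon. The lower bound applies to all estimators, including biased ones and ones that never split the sample. It holds with two actions and a uniform behavior policy.

**Number of Folds.** For learning curves with nondecreasing and concave precision, halving the risk of the half-data estimator is the most that any method can guarantee. Two folds, averaged over splits, achieve this up to a factor $N/(N-1)$. For polynomial rates we find an optimal number of folds and the sharp constant in the cost of learning on the same log.

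## 2 Setup

### 2.1 Data Generating Process

Let $P$ be a Markov Decision Process (MDP) with finite state and action spaces and square-integrable rewards. We observe $N\ge2$ independent trajectories $H_1,\dots,H_N$, each distributed as $H=(S_0,A_0,R_0,\dots,S_T,A_T,R_T)$ under a known behavior policy $\pi_b$. Expectations without a subscript refer to this law. The evaluation policy $\pi_e$ is known, and $\pi_e(a|s)=0$ whenever $\pi_b(a|s)=0$. Put
$$\rho_t=\prod_{t'=0}^t\frac{\pi_e(A_{t'}|S_{t'})}{\pi_b(A_{t'}|S_{t'})},\qquad \rho_{-1}=1 .$$
We write $[n]=\{1,\dots,n\}$. Sums over a training size $n$ run from $0$ to $N-1$.

### 2.2 Prediction Target

The target is $V=\mathbb E_{\pi_e}[\sum_{t=0}^T\gamma^tR_t]$, where $\gamma\in(0,1]$. Let $q_t(s,a)$ be the state-action value function of $\pi_e$ at step $t$. For a function $f(s,a)$, define the control variate
$$c_t(H;f)=\gamma^t\Big\{\rho_tf(S_t,A_t)-\rho_{t-1}\sum_a\pi_e(a|S_t)f(S_t,a)\Big\}.$$
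The DR score of a candidate $\tilde q=(\tilde q_t)_t$ is
$$\psi(H;\tilde q)=\sum_{t=0}^T\gamma^t\rho_tR_t-\sum_{t=0}^Tc_t(H;\tilde q_t).$$
Let $\sigma^2(P)=\operatorname{Var}\psi(H;q)$ be the oracle variance. Every DR score has mean $V$, and by Lemma 1 in Appendix A,
$$\operatorname{Var}\psi(H;\tilde q)=\sigma^2(P)+\sum_{t=0}^T\mathbb E\big[c_t(H;q_t-\tilde q_t)^2\big].\tag{1}$$

### 2.3 Learning Curves

A *learner* is a measurable rule that maps an unordered collection of at most $N-1$ trajectories to a candidate. Write $\hat q^I$ for its output on $(H_i)_{i\in I}$. Its *learning curve* at step $t$ is the excess variance it causes in (1):
$$L_t(n;P)=\mathbb E\big[c_t(H_{n+1};q_t-\hat q_t^{[n]})^2\big].$$
This is at most the weighted prediction error $\gamma^{2t}\mathbb E[\rho_t^2(\hat q^{[n]}_t-q_t)^2(S_t,A_t)]$ on a fresh trajectory. A randomized or order-dependent learner can be averaged over seeds and orders, which does not increase $L_t$.

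Fix $\sigma^2>0$ and curves $\varepsilon_t:\{0,\dots,N-1\}\to(0,\infty]$, each finite somewhere. They may depend on $N$. We call $1/\varepsilon_t$ the *precision curve*.

**Assumption 1.** (a) $\sigma^2(P)\le\sigma^2$. (b) $L_t(n;P)\le\varepsilon_t(n)$ for all $t$ and $n$.

The best guarantee that follows from this assumption is
$$\mathcal R^*=\sup_{\text{spaces, policies, learner}}\ \inf_{\hat V}\ \sup_{P\text{ satisfying Assumption 1}}\mathbb E[(\hat V-V)^2].$$
The infimum is over all functions of the data. The estimator may be tailored to the learner, the policies, $\sigma^2$ and the curves.

## 3 Estimator and Its Properties

Let $\mathcal G$ be the cone of *absolutely monotone* sequences on $\{0,\dots,N-1\}$, that is,
$$g(n)=\sum_{k=0}^{N-1}\beta_k\binom nk,\qquad \beta_k\ge0 .$$
These are the sequences whose forward differences of all orders are nonnegative. Their area is $\sum_ng(n)=\sum_k\beta_k\binom N{k+1}$. For a curve $\varepsilon$, define
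$$\Lambda(\varepsilon)=\min\Big\{\sum_ng(n):\ g\in\mathcal G,\ g\ge1/\varepsilon\Big\}.\tag{2}$$
Call a nonnegative vector $\lambda$ *feasible* if
$$\sum_n\lambda(n)\binom nk\le\binom N{k+1}\qquad\text{for }k=0,\dots,N-1.\tag{3}$$
The linear program (2) is feasible and bounded, so duality gives
$$\Lambda(\varepsilon)=\max_{\lambda\text{ feasible}}\ \sum_n\frac{\lambda(n)}{\varepsilon(n)}.\tag{4}$$

The estimator is built in three steps.

1. For each $t$, choose a feasible $\lambda_t$ with $b_t=\sum_n\lambda_t(n)/\varepsilon_t(n)>0$. Set $w_{t,n}=\lambda_t(n)/(b_t\varepsilon_t(n))$.
2. Whenever $w_{t,n}>0$, let $C_{t,n}$ be the average of $c_t(H_i;\hat q_t^I)$ over all $I\subset[N]$ of size $n$ and all $i\notin I$.
3. Output
$$\hat V_\lambda=\frac1N\sum_{i=1}^N\sum_{t=0}^T\gamma^t\rho_{it}R_{it}-\sum_{t=0}^T\sum_nw_{t,n}C_{t,n}.$$

**A. The Reuse Constraint.** One can read $\lambda(n)$ as an effective number of fresh trajectories scored by a model of training size $n$. The output of such a model contains $\binom nk$ interactions of order $k$ among its training trajectories. Together with the scored trajectory, each becomes one of the $\binom N{k+1}$ interactions of order $k+1$ in the log. Constraint (3) prevents any order from being overused.

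**B. Stepwise Splitting.** Each time step has its own weights. Putting all weight on $n=(1-1/K)N$ at every step recovers the $K$-fold estimator of [20], with known $\pi_b$, averaged over all partitions.

### 3.1 Exact Minimax Risk

**Proposition 1.** *Under Assumption 1, $\hat V_\lambda$ is unbiased and*
$$\operatorname{Var}\hat V_\lambda\le\frac{\sigma^2(P)}N+\sum_{t=0}^T\frac1{b_t}.$$

**Proposition 2.** *For all $N\ge2$, $T\ge0$, $\sigma^2$ and $\varepsilon_0,\dots,\varepsilon_T$,*
$$\boxed{\ \mathcal R^*=\frac{\sigma^2}N+\sum_{t=0}^T\frac1{\Lambda(\varepsilon_t)}\ }$$
*The estimator $\hat V_\lambda$ attains this risk when each $\lambda_t$ solves (4). The lower bound holds with two actions, a uniform behavior policy, known transitions, and any evaluation policy that takes the first action with a fixed probability in $(0,1)$.*

The proofs are in Appendices B and C. The upper bound rests on a fact about symmetric statistics: the variances of their martingale increments form an absolutely monotone sequence.

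The lower bound turns each sequence $g\in\mathcal G$ with $g(0)>0$ into a statistical model. In that model a learner reaches precision $g(n)$ from $n$ trajectories, while the whole log carries Fisher information only $\sum_ng(n)$ about the value. Secret sharing makes each interaction of order $k$ visible only when all of its $k$ participants have been logged.

**Remark 1.** The costs add over time steps, although corrections at different steps of different trajectories can be correlated. If only the total $\sum_tL_t$ is bounded by a curve $\varepsilon$, the minimax risk is $\sigma^2/N+1/\Lambda(\varepsilon)$. For the upper bound, use common weights and the single projection $\sum_t\Pi_t$ in Appendix B. For the lower bound, take $\varepsilon_t=\varepsilon/(T+1)$.

**Remark 2.** Separate weights for different steps can matter greatly. Let $T=1$ and $\varepsilon_0\equiv1$. Let $\varepsilon_1(N-1)=1/N$, with $\varepsilon_1=\infty$ elsewhere. Then $\Lambda(\varepsilon_0)=\Lambda(\varepsilon_1)=N$, so $\mathcal R^*=(\sigma^2+2)/N$.

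Now require common weights. Take zero rewards and $\pi_e=\pi_b$ uniform on $\{\pm1\}$. Any weight on a size $n<N-1$ gives unbounded worst-case risk, since $\hat q_1(s,a)$ may be any multiple of $a$ at that size. Putting all weight on $N-1$ gives risk $1$ for the learner $\hat q_0^I(s,a)=a\prod_{j\in I}A_{j0}$, $\hat q_1=0$.

### 3.2 Two-Fold Cross-Fitting as a Special Case

Let $N$ be even and put $\bar\varepsilon=\sum_t\varepsilon_t(N/2)$. Let $\hat V_B$ be the two-fold DML estimator averaged over $B$ independent random splits. The case $B=\infty$ denotes the average over all splits.

**Corollary 1.** *Under Assumption 1,*
$$\mathbb E[(\hat V_B-V)^2]\le\frac{\sigma^2}N+\Big(1+\frac1B\Big)\frac{\bar\varepsilon}{N-1}.$$
*If every precision curve is nondecreasing and concave, then $\mathcal R^*\ge(\sigma^2+\bar\varepsilon)/N$.*

In the concave case, $2B$ model fits therefore bring the risk within a factor $(1+1/B)N/(N-1)$ of the minimax risk. The analyst need not know the curves. This case includes
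$$\varepsilon_t(n)=c_0+c_1(n+1)^{-\alpha},\qquad c_0\ge0,\quad c_1>0,\quad 0\le\alpha\le1,$$
which covers misspecified models, nonparametric rates and the parametric rate. By (1), the guarantee of the half-data DR estimator is $2(\sigma^2+\bar\varepsilon)/N$, exactly twice the lower bound.

## 4 Applications

### 4.1 Polynomial Rates

Suppose $\varepsilon(n)=c(n+1)^{-\alpha}$. A separate training log of $N-1$ trajectories would give excess risk at most $cN^{-1-\alpha}$. The next result gives the price of having only one log.

**Corollary 2.** *Fix $\alpha>0$ and put $k=\lceil\alpha\rceil$. As $N\to\infty$, uniformly in $c>0$,*
$$\frac1{\Lambda(\varepsilon)}=(1+o(1))\,k^{\,k-\alpha}(k+1)^{\alpha-k+1}\,\frac{c}{N^{1+\alpha}}.$$
*This constant is attained by putting all weight on $n=\lfloor kN/(k+1)\rfloor$, which corresponds to $k+1$ folds averaged over partitions.*

| Rate exponent $\alpha$ | 1/2 | 1 | 3/2 | 2 | 5/2 |
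|---|---|---|---|---|---|
| Optimal number of folds | 2 | 2 | 3 | 3 | 4 |
| Price of sharing the log | $\sqrt2$ | $2$ | $\sqrt6$ | $3$ | $\sqrt{12}$ |

### 4.2 Monotone Learning Curves

The vector $\lambda\equiv1$ is feasible. It corresponds to scoring trajectory $n+1$ with the model trained on the first $n$, as in progressive validation [4], and averaging over orderings. Its value in (4) is the area under the precision curve itself, $\Lambda_0(\varepsilon)=\sum_n1/\varepsilon(n)$.

**Corollary 3.** *We have $\Lambda_0(\varepsilon)\le\Lambda(\varepsilon)$, with equality if and only if $1/\varepsilon\in\mathcal G$. If $\varepsilon$ is nonincreasing, then $\Lambda(\varepsilon)\le e\,\Lambda_0(\varepsilon)$. The constant $e$ cannot be reduced.*

### 4.3 A Look-Up Table

The learner in Appendix C is artificial. A classical sampling problem [2] shows that the formula can also be asymptotically tight for an ordinary learner.

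Let $T=0$, with one state, $M$ actions, deterministic rewards in $\{\pm1\}$, and $\pi_e=\pi_b$ uniform. The learner reports the reward of each action it has seen, and zero for the others. Then $\sigma^2(P)=0$, and we may take $\varepsilon(n)=(1-1/M)^n$. The precision $\sum_k\binom nk(M-1)^{-k}$ lies in $\mathcal G$. With $\zeta=(1-1/M)^N$, Proposition 1 gives risk at most
$$\frac1{\Lambda(\varepsilon)}=\frac{\zeta}{(M-1)(1-\zeta)}.$$

For a lower bound, draw the rewards independently given a common success probability with a $\mathrm{Beta}(h,h)$ prior, where $h=\sqrt N$. If $D$ distinct actions are logged, the beta-binomial formula gives Bayes risk
$$\frac{2h}{2h+1}\cdot\frac{(M-D)(M+2h)}{M^2(D+2h)}.$$
This is convex in $D$, and $\mathbb ED=M(1-\zeta)$. By Jensen's inequality, every estimator has worst-case risk at least $(1-o(1))/\Lambda(\varepsilon)$ when $N\to\infty$ and $N/M$ tends to a positive constant.

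## 5 Related Work

The DR score and its variance decomposition are due to Jiang and Li [12] and Thomas and Brunskill [22]. Narita, Yasui and Yata [20] and Kallus and Uehara [15] analyze cross-fitted versions. The latter also show that Markov structure can lower the oracle variance. Our worst case includes MDPs whose state records the history, where that gain is absent. Averaging over repeated splits is proposed in [6].

The closest lower bounds are the structure-agnostic results of Balakrishnan, Kennedy and Wasserman [1] and Jin and Syrgkanis [14]; see also [16]. We take from them the idea of describing a learner only through its error. They treat the fitted functions as given, allow unknown propensities, and determine rates. Here the learner must be trained on the evaluation sample, and we determine the risk itself. Blanchet et al. [3] study the rate optimality of learned control variates over Sobolev classes. We know of no earlier exact minimax risk for a prescribed learning curve.

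Velez [23] studies the number of folds. For first-step estimators with a stochastic linear expansion, he finds that more folds reduce the second-order mean squared error. His conditions restrict the learner beyond its error curve, so the two conclusions are compatible. Other work exploits stability [5], or Gaussian contexts and an Onsager correction [11], to avoid splitting. Dependence between folds is studied in [8, 13]. Nachum, Urbanke and Weinberger [18, 19] prove lower bounds for $K$-fold cross-validation as a risk estimator. These works analyze particular estimators, whereas Proposition 2 compares all of them.

Our tools are classical. The absolute monotonicity in Lemma 2 goes back to Hoeffding [10] and to the decomposition used by Efron and Stein [7]. Appendix C uses the elementary additive form of secret sharing [21] and the van Trees inequality [9]. Sequential out-of-sample scoring appears in [4, 17].

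## 6 Conclusion

With a known behavior policy, one linear program per time step gives both the minimax risk and an estimator that attains it. For the usual learning rates, two folds with repeated splitting are enough.

The result is a worst case over learners and policy pairs, so additional knowledge about either can allow smaller errors. The upper bound needs a known behavior policy and concerns mean squared error only. The corresponding questions for an estimated behavior policy, and for the length of confidence intervals, are not settled here.

## References

[1] S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

[2] D. Basu. On sampling with and without replacement. *Sankhyā*, 1958.

[3] J. Blanchet, H. Chen, Y. Lu, L. Ying. When can regression-adjusted control variates help? arXiv:2305.16527.

[4] A. Blum, A. Kalai, J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*, 1999.

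[5] Q. Chen, V. Syrgkanis, M. Austern. Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

[6] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

[7] B. Efron, C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

[8] B. Fava. Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

[9] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[10] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

[11] S. Jain, G. Braun, M. Imaizumi. High-dimensional off-policy evaluation without sample splitting using an Onsager correction. arXiv:2611.08794.

[12] N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.

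[13] K. Jiang, R. Mukherjee, S. Sen, P. Sur. A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

[14] J. Jin, V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

[15] N. Kallus, M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 2020.

[16] L. Liu, R. Mukherjee, J. Robins. On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

[17] A. Luedtke, M. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 2016.

[18] I. Nachum, R. Urbanke, T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

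[19] I. Nachum, R. Urbanke, T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

[20] Y. Narita, S. Yasui, K. Yata. Debiased off-policy evaluation for recommendation systems. *RecSys*, 2021. arXiv:2002.08536.

[21] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[22] P. Thomas, E. Brunskill. Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*, 2016.

[23] A. Velez. Debiased machine learning with many cross-fitting folds. arXiv:2411.01864.

# Appendices

## A Lemmas

For one trajectory, let $\mathcal F_t^-$ be generated by $(S_0,A_0,R_0,\dots,S_t)$, and let $\mathcal F_t$ be generated by $\mathcal F_t^-$ and $A_t$. Put
$$\Pi_t=\mathbb E[\,\cdot\,|\mathcal F_t]-\mathbb E[\,\cdot\,|\mathcal F_t^-].$$
These are orthogonal projections. Their ranges are orthogonal to each other and to the constants.

**Lemma 1.** *Each $c_t(\cdot\,;f)$ lies in the range of $\Pi_t$. The function $\varphi=\psi(\cdot\,;q)-V$ has mean zero, and $\Pi_t\varphi=0$ for all $t$. Consequently (1) holds.*

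*Proof.* By definition, $c_t(H;f)=\Pi_t[\gamma^t\rho_tf(S_t,A_t)]$. Put $v_t(s)=\sum_a\pi_e(a|s)q_t(s,a)$ and $v_{T+1}=0$. Rearranging the score gives
$$\varphi=v_0(S_0)-V+\sum_{t=0}^T\gamma^t\rho_t\{R_t+\gamma v_{t+1}(S_{t+1})-q_t(S_t,A_t)\}.$$
The term $v_0(S_0)-V$ is centered and $\mathcal F_0^-$-measurable. The $t$th summand is $\mathcal F_{t+1}^-$-measurable, where $\mathcal F_{T+1}^-$ is generated by $H$. By the Bellman equation it has mean zero given $\mathcal F_t$. Hence every projection annihilates every term. Finally, $\psi(H;\tilde q)-V=\varphi+\sum_tc_t(H;q_t-\tilde q_t)$ is an orthogonal sum. ∎

**Lemma 2.** *Let $F$ be a symmetric, centered, square-integrable function of $H_1,\dots,H_N$. Put*
$$\Delta_n=\mathbb E[F|H_1,\dots,H_{n+1}]-\mathbb E[F|H_1,\dots,H_n],\qquad g_t(n)=\mathbb E[(\Pi_t\Delta_n)^2],$$
*where $\Pi_t$ acts on the argument $H_{n+1}$. Then $g_t\in\mathcal G$ for each $t$, and $\sum_t\sum_ng_t(n)\le\mathbb EF^2$.*

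*Proof.* The Hoeffding decomposition is $F=\sum_{\emptyset\ne I\subset[N]}f_{|I|}(H_I)$. Each $f_j$ is symmetric and integrates to zero in each argument. Therefore
$$\Delta_n=\sum_{I\subset[n]}f_{|I|+1}(H_I,H_{n+1}).$$
Applying $\Pi_t$ to the last argument commutes with integrating out any other argument. The projected terms thus still integrate to zero in each $H_i$ with $i\in I$, so they are orthogonal for distinct $I$. This gives
$$g_t(n)=\sum_k\binom nk\|\Pi_tf_{k+1}\|_2^2,$$
and so $g_t\in\mathcal G$. Bessel's inequality gives $\sum_tg_t(n)\le\mathbb E\Delta_n^2$, and $\sum_n\mathbb E\Delta_n^2=\mathbb EF^2$. ∎

**Lemma 3.** *Put $\kappa_n=\min_{0\le j\le n}\binom N{j+1}/\binom nj$. The vector with entry $\kappa_n$ at $n$ and zeros elsewhere is feasible. Moreover:*

*(a) If $N$ is even, then $\kappa_{N/2}=N-1$.*

*(b) If $k\ge1$ is fixed and $n/N\to p=k/(k+1)$, then $\kappa_n/N\to1/(kp^{k-1})$.*

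*(c) If $d\ge2$ is fixed, then $d/\kappa_{N-d}\to(1-1/d)^{d-1}$ as $N\to\infty$.*

*Proof.* Feasibility is immediate from (3). The ratio of the $j$th term in the minimum to the preceding term is
$$\frac{j(N-j)}{(j+1)(n-j+1)}.$$
It is at least one exactly when $j/(j+1)\ge(n+1)/(N+1)$.

For $n=N/2$ the minimum is therefore at $j=1$, which gives (a). In (b), it is eventually at $j=k-1$ or $j=k$. After division by $N$, these two terms tend to $1/(kp^{k-1})$ and $1/((k+1)p^k)$, which are equal.

For (c), $d\binom{N-d}{j}/\binom N{j+1}$ is the probability that a uniform $(j+1)$-subset of $[N]$ contains exactly one of $d$ marked indices. Uniformly in $j$, it equals $dx(1-x)^{d-1}+o(1)$ with $x=(j+1)/N$. This function of $x$ is maximized at $x=1/d$. ∎

## B Proof of Proposition 1

Let $U_{t,n}$ be the average of $c_t(H_i;q_t-\hat q_t^I)$ over $|I|=n$ and $i\notin I$. Each $i$ receives total weight $1/N$ in this average, and $\sum_nw_{t,n}=1$. Hence
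$$\hat V_\lambda-V=\frac1N\sum_i\varphi(H_i)+F,\qquad F=\sum_t\sum_nw_{t,n}U_{t,n}.$$
Only sizes with $\varepsilon_t(n)<\infty$ receive weight, so $F$ is square-integrable. It is also symmetric.

Each term $c_t(H_i;q_t-\hat q_t^I)$ has mean zero given the trajectories other than $H_i$. This proves unbiasedness. It also shows that the term is orthogonal to $\varphi(H_j)$ for $j\ne i$. Orthogonality to $\varphi(H_i)$ follows from Lemma 1 after conditioning on $H_I$. Thus
$$\operatorname{Var}\hat V_\lambda=\sigma^2(P)/N+\mathbb EF^2.\tag{5}$$

Apply Lemma 2 to $F$. For a size with $w_{t,n}>0$, let $Z=c_t(H_{n+1};q_t-\hat q_t^{[n]})$. This variable depends only on $H_1,\dots,H_{n+1}$. It has mean zero given $H_1,\dots,H_n$, and $\Pi_tZ=Z$. Using the symmetry of $F$ in the first equality,
$$\mathbb E[U_{t,n}F]=\mathbb E[ZF]=\mathbb E[Z\Delta_n]=\mathbb E[Z\,\Pi_t\Delta_n]\le\sqrt{\varepsilon_t(n)g_t(n)}.$$

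Since $g_t\in\mathcal G$, constraint (3) gives $\sum_n\lambda_t(n)g_t(n)\le\sum_ng_t(n)$. By Cauchy–Schwarz,
$$\sum_nw_{t,n}\mathbb E[U_{t,n}F]\le\frac1{b_t}\sum_n\lambda_t(n)\sqrt{\frac{g_t(n)}{\varepsilon_t(n)}}\le\frac1{\sqrt{b_t}}\Big(\sum_ng_t(n)\Big)^{1/2}.$$
Summing over $t$, and using Cauchy–Schwarz and Lemma 2 once more,
$$\mathbb EF^2\le\Big(\sum_t\frac1{b_t}\Big)^{1/2}(\mathbb EF^2)^{1/2}.$$
So $\mathbb EF^2\le\sum_t1/b_t$, and (5) completes the proof. ∎

## C Proof of Proposition 2

The upper bound follows from Proposition 1 and (4).

For the lower bound, fix $0<\delta<\sigma^2$ and put $\tau^2=\sigma^2-\delta$. For each $t$, add the constant $\delta$ to a minimizer in (2). This gives a sequence $g_t(n)=\sum_k\beta_{t,k}\binom nk$ with
$$\beta_{t,0}>0,\qquad \frac1{g_t(n)}<\varepsilon_t(n),\qquad G_t:=\sum_k\beta_{t,k}\binom N{k+1}=\Lambda(\varepsilon_t)+N\delta .$$
An integer $M$ will tend to infinity while all these quantities stay fixed.

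**Step 1: The MDPs.** The actions are $\pm1$, and $\pi_b$ is uniform. At each step a label $X_t$ is drawn uniformly from $[M]$, independently of the past. The state is $S_t=(X_0,A_0,\dots,A_{t-1},X_t)$. Since $\pi_e$ gives both actions positive probability, $\rho_t$ is a known positive function of $(S_t,A_t)$. Only the rewards are unknown.

The rewards depend on a parameter $\theta=(\theta_*,\theta_0,\dots,\theta_T)$ and on an array $\omega$, which we draw at random independently of $\theta$. The array contains independent variables
$$\nu_x\sim \mathcal N(0,\tau^2),\qquad u_{t,x}\sim \mathcal N(0,1/\beta_{t,0}),\qquad \xi_{t,\Gamma}\sim \mathcal N(0,1),$$
for $x\in[M]$ and $\Gamma\subset[M]$ with $2\le|\Gamma|\le N$.

A *pattern* $J$ is a nonempty set of at most $N-1$ pairs $(x,a)$ with distinct labels. Write $\bar J$ for its set of labels and $a_J$ for the product of its actions. For each $y\in[M]\setminus\bar J$, define the *secret*
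$$z_{t,J,y}=a_J\,\xi_{t,\bar J\cup\{y\}}+\sqrt{\beta_{t,|J|}}\;u_{t,y}.$$
Split this secret into $|J|$ *shares* in $[0,1)$, one for each member of $J$. Draw all but one share independently and uniformly. Choose the last so that the shares sum to $\Phi(z_{t,J,y})$ modulo one, where $\Phi$ is the standard normal distribution function. Use fresh uniform variables for each $(t,J,y)$, and include them in $\omega$. The full set of shares determines the secret. Any proper subset is uniform and independent of all the Gaussian variables.

The pair $(x,a)$ holds finitely many shares at step $t$. Encode them in a single number $m_t(x,a)\in[0,1)$ by interleaving their digits. Put
$$Y_t(x,a)=\theta_t+a\,u_{t,x},\qquad W(x)=\theta_*+\nu_x,$$
$$r_t(x,a)=\frac{\big\lfloor M\{Y_t(x,a)+\mathbf 1_{t=0}W(x)\}\big\rfloor+m_t(x,a)}M .$$
The MDP $P_{\theta,\omega}$ has deterministic rewards $R_t=r_t(X_t,A_t)/(\gamma^t\rho_t)$. Note that $r_t$ is within $1/M$ of $Y_t+\mathbf 1_{t=0}W$, and that the fractional part of $Mr_t$ is $m_t$.

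The pairs $(X_t,A_t)$ are independent across steps under $\pi_b$. Therefore
$$\gamma^t\rho_tq_t(S_t,A_t)=\mathbb E\Big[\sum_{t'\ge t}r_{t'}(X_{t'},A_{t'})\,\Big|\,\mathcal F_t\Big]=r_t(X_t,A_t)+\text{constant}.$$
It follows that
$$c_t(H;q_t)=A_t\,\frac{r_t(X_t,1)-r_t(X_t,-1)}2,\qquad \psi(H;q)=\sum_t\frac{r_t(X_t,1)+r_t(X_t,-1)}2 .$$
With $\Theta=\theta_*+\sum_t\theta_t$, we obtain
$$|c_t(H;q_t)-A_tu_{t,X_t}|\le\frac1M,\qquad |\psi(H;q)-\Theta-\nu_{X_0}|\le\frac{T+1}M.\tag{6}$$

**Step 2: The learner.** From $n$ trajectories, the learner reads the shares held by the logged pairs $(X_{it},A_{it})$. If the $n$ labels at step $t$ are distinct and $y$ is not among them, it computes
$$\hat u_t(y)=\frac1{g_t(n)}\sum_J\sqrt{\beta_{t,|J|}}\;z_{t,J,y},$$
where $J$ ranges over the nonempty subsets of these pairs. It has all the shares of every secret in this sum. In all other cases it sets $\hat u_t(y)=0$.

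Its output is $\hat q_t(S_t,A_t)=A_t\hat u_t(X_t)/(\gamma^t\rho_t)$, so $c_t(H;\hat q_t)=A_t\hat u_t(X_t)$. This rule does not depend on $(\theta,\omega)$.

**Step 3: Verification of Assumption 1.** Let $Q_{t,n}(\omega)$ be the average of $(u_{t,y}-\hat u_t(y))^2$ over all training pairs $(x_1,a_1),\dots,(x_n,a_n)$ and all $y$. By (6), for every $\theta$,
$$L_t(n;P_{\theta,\omega})^{1/2}\le Q_{t,n}(\omega)^{1/2}+1/M.$$
When $x_1,\dots,x_n,y$ are distinct,
$$u_{t,y}-\hat u_t(y)=\frac1{g_t(n)}\Big(\beta_{t,0}u_{t,y}-\sum_J\sqrt{\beta_{t,|J|}}\;a_J\,\xi_{t,\bar J\cup\{y\}}\Big).$$
Over the draw of $\omega$, this has law $\mathcal N(0,1/g_t(n))$. The remaining tuples form a fraction $O(1/M)$, and for them the error is $u_{t,y}$. Thus $\mathbb E_\omega Q_{t,n}\to1/g_t(n)$.

The terms of $Q_{t,n}$ have uniformly bounded variances. Two terms are independent if their label sets are disjoint, which fails for a fraction $O(1/M)$ of pairs. Hence $Q_{t,n}\to1/g_t(n)<\varepsilon_t(n)$ in probability.

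Also $M^{-1}\sum_x\nu_x^2\to\tau^2<\sigma^2$ in probability, and $|M^{-1}\sum_x\nu_x|\le M^{-1/4}$ with probability tending to one. Together with (6), these facts give events $\Omega_M$ that depend only on $\omega$ and have $\Pr(\Omega_M)\to1$. On $\Omega_M$, for every $\theta$, the MDP $P_{\theta,\omega}$ satisfies Assumption 1 and
$$|V-\Theta|\le\eta_M:=M^{-1/4}+(T+1)/M.\tag{7}$$

**Step 4: The information in the log.** We now integrate out $\omega$, without conditioning on $\Omega_M$. The logged labels and actions are independent of $(\theta,\omega)$. With probability at least $1-(T+1)N^2/M$, the $N$ labels are distinct at every step. Condition on any such realization of the labels and actions.

Reveal to the analyst:

- $W_i=W(X_{i0})$ and $Y_{it}=Y_t(X_{it},A_{it})$ for all $i$ and $t$;
- every secret $z_{t,J,y}$ whose pattern $J$ consists entirely of pairs logged at step $t$.

The actual data can be simulated from these variables without knowing $\theta$. The shares of a revealed secret are drawn as in Step 1. For every other secret, the logged shares form a proper subset, so they are independent uniform variables. The revealed experiment is therefore at least as informative as the log.

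Consider first the revealed secrets whose label $y$ is not logged at step $t$. They involve only variables $u_{t,y}$ and $\xi_{t,\Gamma}$ whose index contains an unlogged label. They are jointly independent of all the other revealed variables, and their law does not involve $\theta$. They can be discarded.

Now let $y=X_{it}$ and $\Gamma=\bar J\cup\{y\}$. Let $a_\Gamma=a_JA_{it}$, the product of the actions logged at step $t$ with labels in $\Gamma$. Since $A_{it}u_{t,y}=Y_{it}-\theta_t$,
$$A_{it}z_{t,J,y}-\sqrt{\beta_{t,|\Gamma|-1}}\;Y_{it}=a_\Gamma\,\xi_{t,\Gamma}-\sqrt{\beta_{t,|\Gamma|-1}}\;\theta_t=:O_{t,\Gamma}.$$
The right side is the same for every choice of $y\in\Gamma$. Given the $Y_{it}$, the $|\Gamma|$ secrets attached to $\Gamma$ thus amount to one observation.

What remains is a collection of independent variables:
$$W_i\sim \mathcal N(\theta_*,\tau^2),\qquad Y_{it}\sim \mathcal N(\theta_t,1/\beta_{t,0}),\qquad O_{t,\Gamma}\sim \mathcal N\big(-\sqrt{\beta_{t,|\Gamma|-1}}\;\theta_t,\,1\big).$$
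At each step there are $\binom N{k+1}$ sets $\Gamma$ of size $k+1$. The Fisher information for $\theta_*$ is $N/\tau^2$, and that for $\theta_t$ is
$$N\beta_{t,0}+\sum_{k\ge1}\binom N{k+1}\beta_{t,k}=G_t .$$

**Step 5: The risk bound.** Give the coordinates of $\theta$ independent priors with smooth, compactly supported densities and Fisher information at most $\delta$. These priors do not depend on $M$.

The van Trees inequality [9] states that, under such a prior, a Gaussian location parameter observed with information $G$ has Bayes risk at least $1/(G+\delta)$. In the experiment of Step 4 the coordinates are independent under the posterior, so their posterior variances add. Every estimator $\tilde V$ based on the log therefore satisfies
$$\mathbb E[(\tilde V-\Theta)^2]\ge\Big(1-\frac{(T+1)N^2}M\Big)\Big\{\frac1{N/\tau^2+\delta}+\sum_t\frac1{G_t+\delta}\Big\},\tag{8}$$
where the expectation includes $\theta$ and $\omega$.

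Suppose $\hat V$ has risk at most $\mathcal R$ at every MDP that satisfies Assumption 1 for this learner. Choose $b$ with $|\Theta|\le b$ on the support of the prior, and let $\tilde V$ be $\hat V$ clipped to $[-b,b]$. By (7),
$$\mathbb E[(\tilde V-\Theta)^2]\le(\sqrt{\mathcal R}+\eta_M)^2+4b^2\Pr(\Omega_M^c).$$
For every $M$, such an estimator exists whenever $\mathcal R>\mathcal R^*$. Combining this with (8) and letting $M\to\infty$ gives
$$\mathcal R^*\ge\frac1{N/(\sigma^2-\delta)+\delta}+\sum_t\frac1{\Lambda(\varepsilon_t)+(N+1)\delta}.$$
Letting $\delta\to0$ completes the proof. ∎

## D Proofs of the Corollaries

**Corollary 1.** We may assume $\bar\varepsilon<\infty$ for the first claim. By Lemma 3(a) and Proposition 1, $\hat V_\infty$ has risk at most $\sigma^2/N+\bar\varepsilon/(N-1)$.

For one split,
$$\hat V_1-V=\frac1N\sum_i\varphi(H_i)+\frac{F'+F''}2,$$
where $F'$ and $F''$ are the averages of $\sum_tc_t(H_i;q_t-\hat q_t)$ over the two folds. Conditioning on the training fold shows that each has second moment at most $2\bar\varepsilon/N$. As in (5), the risk of $\hat V_1$ is then at most $\sigma^2/N+2\bar\varepsilon/N$.

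Given the data, the $B$ single-split estimates are independent with mean $\hat V_\infty$. Hence
$$\mathbb E[(\hat V_B-V)^2]=\Big(1-\frac1B\Big)\mathbb E[(\hat V_\infty-V)^2]+\frac1B\,\mathbb E[(\hat V_1-V)^2],$$
which gives the first claim.

For the second, let $g$ be the affine function that agrees with $1/\varepsilon_t$ at $N/2-1$ and $N/2$. By concavity, $g\ge1/\varepsilon_t$. Its slope and intercept are nonnegative, so $g\in\mathcal G$. Thus
$$\Lambda(\varepsilon_t)\le N\,g\big((N-1)/2\big)\le N/\varepsilon_t(N/2),$$
and Proposition 2 applies. ∎

**Corollary 2.** By scaling, take $c=1$. Put $p=k/(k+1)$. Lemma 3(b), with $n=\lfloor pN\rfloor$, gives
$$\Lambda(\varepsilon)\ge\frac{\kappa_n}{\varepsilon(n)}=(1+o(1))\frac{N(pN)^\alpha}{kp^{k-1}}.$$

For the reverse inequality, put $\vartheta=\alpha-k+1\in(0,1]$ and $x_n=(n+1)/(pN)$. The weighted arithmetic-geometric mean inequality gives, for every $n$,
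$$(n+1)^\alpha\le(pN)^\alpha\{(1-\vartheta)x_n^{k-1}+\vartheta x_n^k\}.$$
The right side is a polynomial in $n$ with nonnegative coefficients, so it lies in $\mathcal G$. Its area is
$$(1+o(1))\,N(pN)^\alpha\Big\{\frac{1-\vartheta}{kp^{k-1}}+\frac{\vartheta}{(k+1)p^k}\Big\}.$$
Since $kp^{k-1}=(k+1)p^k$, the two bounds agree. Finally, $kp^{k-1-\alpha}=k^{k-\alpha}(k+1)^{\alpha-k+1}$. ∎

**Corollary 3.** The first assertion follows from (2), whose minimum is attained.

A nondecreasing precision curve is a nonnegative combination of steps $\mathbf 1\{n\ge N-d\}$, of area $d$. Since $\mathcal G$ is a convex cone, it suffices to majorize each step by a member of $\mathcal G$ with area at most $ed$. For $d=1$, use $\binom n{N-1}$. For $d\ge2$, use
$$g(n)=\Big(1+\frac1{d-1}\Big)^{n-(N-d)} .$$
This lies in $\mathcal G$ by the binomial theorem. Its area is at most $d\,(1+1/(d-1))^{d-1}\le ed$.

For sharpness, let the precision be one such step. Then $\Lambda/\Lambda_0\ge\kappa_{N-d}/d$. By Lemma 3(c), the right side tends to $e$ as first $N$ and then $d$ tend to infinity. ∎
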